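# Learning a Near-Optimal Task-Dependent Controllability Score Takes Θ(log n) Gaussian Transitions in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted average energy controllability score (W-AECS) allocates actuation over the $n$ nodes of a linear network so as to minimize the expected energy of a random state transition. Its definition presupposes an $n\times n$ second-moment matrix. We determine how far this requirement can be weakened when the dynamics are known and only $k$ independent samples of a nondegenerate zero-mean Gaussian displacement are available. For every network and horizon, one convex program gives an allocation whose expected energy is within a factor $1+O(\sqrt{(\log n)/k}+(\log n)/k)$ of the optimum. For large $n$ and $k\le n^{1/10}$, we construct directed Laplacian networks on which no rule improves this rate. The upper bound extends to an unknown mean when $k\ge2$. In contrast, substituting the sample second moment into W-AECS needs $\Omega(\sqrt n)$ samples on some networks to achieve even a constant factor.

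## I. Introduction

An intervention in a network is rarely meant to reach all states equally well. Usually a limited family of transitions matters, and resources should go to the nodes that make those transitions cheap. This family is often known only through examples, and in settings such as brain networks there may be far fewer examples than nodes.

Controllability scores express an intervention priority as an optimal allocation of virtual inputs [2], [3]. Sato [1] made the average-energy score depend on the task. The resulting score, W-AECS, minimizes $\operatorname{tr}(W(p)^{-1}M)$, where $W(p)$ is the controllability Gramian of the allocation $p$ and $M$ is the second moment of the required displacement. A main point of [1] is that the mean and covariance of the displacement are all that must be supplied. Robustness to the task specification is left there as future work, and the later robustness analysis in [4] concerns perturbations of the system matrix.

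The mean and covariance still contain of order $n^2$ numbers. With $O(n/\varepsilon^2)$ Gaussian samples, the sample second moment lies between $(1-\varepsilon)M$ and $(1+\varepsilon)M$ with high probability [6], and it can then replace $M$. With fewer than $n$ samples it is singular, and this argument fails. We ask how many samples the allocation itself needs.

Related questions arise in other fields. Controllability scoring is a form of optimal experimental design [5], where trace criteria are often replaced by averages over a few Gaussian vectors [7]. Logarithmically many such vectors approximately preserve $n$ fixed quadratic forms [8]. Neither fact bounds the true cost of a design that was chosen using those same vectors. In multiple kernel learning, generalization bounds are logarithmic in the number of kernels [10], [11], but they are additive bounds for Lipschitz losses. Control energy is unbounded and can be arbitrarily ill conditioned, so we need a multiplicative bound.

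Put $\kappa:=\sqrt{(\log n)/k}$. For known dynamics and $k$ independent samples from $\mathcal N(0,M)$ with $M\succ O$, our contributions are the following.

1. We replace the simplex by an $\ell_q$ ball, minimize the sampled energy, and normalize. For $n\geq3$, the expected energy is at most $1+7(\kappa+\kappa^2)$ times that of W-AECS, for every network and horizon. Thus a single sample lowers the worst-case factor from $n$ to $O(\log n)$.

2. For large $n$ and $k\le n^{1/10}$, we construct a directed Laplacian network on which every rule loses a factor of at least $1+(\kappa+\kappa^2)/2400$ for some task. Hence the worst-case sample complexity of a factor $1+\varepsilon$ is $\Theta(\varepsilon^{-2}\log n)$ for $n^{-1/25}\le\varepsilon\le1$.

3. For large $n$ and $2\le k\le\sqrt n$, we construct a network and a task on which W-AECS computed from the sample second moment loses a factor of at least $n/(250k^2(1+\kappa))$ with probability at least $3/4$.

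These results concern the energy of an allocation, not its distance from the exact score vector.

The $\ell_q$ constraint and its dual come from multiple kernel learning [9], and an exponent of order $\log n$ is used in [10]. We also use Gaussian integration by parts [12], which has been applied to Hessians of convex potentials [13] and to out-of-sample errors [14]. The step specific to our problem is that the Gaussian Laplacian of one conjugate function bounds the true energy of the learned allocation.

Section II sets up the sampling problem. Section III proves the upper bound, and Section IV gives the two lower bounds. Section V closes with an extension and open questions.

**Notations:** We write $\Delta_n$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $e_i$ for a coordinate vector. The Euclidean, $\ell_q$, and Frobenius norms are $|\cdot|$, $\|\cdot\|_q$, and $\|\cdot\|_{\rm F}$, and $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. The relations $\succeq$ and $\succ$ denote the semidefinite order. Logarithms are natural.

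## II. Preliminaries

### A. Expected minimum energy

Fix $A\in\mathbb R^{n\times n}$ and $T>0$. For $p\ge0$, the system $\dot x=Ax+\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_n})u$ has the Gramian

$$
W(p)=\sum_{i=1}^np_iW_i,\qquad W_i:=\int_0^Te^{At}e_ie_i^\top e^{A^\top t}\,{\rm d}t .
$$

Each $W_i$ is nonzero and positive semidefinite, and $\sum_iW_i\succ O$. Steering $x_0$ to $x_T$ means producing the displacement $z=x_T-e^{AT}x_0$. The least energy that does so is

$$
\mathcal E(z;p)=\sup_{\lambda\in\mathbb R^n}\{2\lambda^\top z-\lambda^\top W(p)\lambda\},\tag{1}
$$

which is infinite if $z$ is unreachable. For random $z$ with $\mathbb E[zz^\top]=M$, define

$$
J(p;M):=\mathbb E[\mathcal E(z;p)],\qquad J^*(M):=\min_{p\in\Delta_n}J(p;M).
$$

The value $J(p;M)$ depends on the law of $z$ only through $M$, and it equals $\operatorname{tr}(W(p)^{-1}M)$ when $W(p)\succ O$. For $M\succ O$, the minimizers are the W-AECS of [1].

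We use three elementary properties.

- **(P1)** By (1), $\mathcal E$ is jointly lower semicontinuous, $\mathcal E(z;tp)=\mathcal E(z;p)/t$ for $t>0$, and $\mathcal E(z+z';p+p')\le\mathcal E(z;p)+\mathcal E(z';p')$.
- **(P2)** $J$ is additive and nondecreasing in $M$, and $J^*$ is concave and nondecreasing.
- **(P3)** The map $Z\mapsto J^*(ZZ^\top)^{1/2}$ is a norm, and hence continuous. In particular, $J^*(M+\delta I)\to J^*(M)$ as $\delta\downarrow0$.

The triangle inequality in (P3) follows by applying (P1) to $tp+(1-t)p'$ and optimizing $t$.

### B. Scoring from sampled transitions

Let $z_1,\dots,z_k$ be independent $\mathcal N(0,M)$ vectors, where $M\succ O$ is unknown. Put

$$
Z:=(z_1,\dots,z_k),\qquad \hat M:=ZZ^\top/k .
$$

A *rule* is a measurable, possibly randomized map from $(A,T,Z)$ to an allocation $\hat p\in\Delta_n$. We evaluate it by $\mathbb E[J(\hat p;M)]/J^*(M)$, its relative energy on a new transition.

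A *plug-in score* is a minimizer of $J(\cdot;\hat M)$ on $\Delta_n$. The range of $W(p)$ depends only on the support of $p$. Hence, almost surely, $J(p;\hat M)$ is finite only when $W(p)\succ O$, and plug-in scores solve exactly the problem of [1] with $\hat M$ in place of $M$.

**Example 1.** Without samples, the best worst-case factor is $n$. The uniform allocation attains it because $W(p)\preceq nW(\mathbf 1/n)$ on $\Delta_n$. Conversely, for $A=O$ and $M\to e_ie_i^\top$, the factor tends to $\mathbb E[1/\hat p_i]$, which is at least $n$ for some $i$.

**Remark 1.** Some assumption on the law of $z$ is necessary. Let $A=O$, and let $z=\delta^{-1/2}e_i$ with probability $\delta$ and $z=0$ otherwise. For fixed $k$ and small $\delta$, all samples vanish with probability close to one. The factor $n$ then cannot be improved.

## III. Scoring from Few Transitions

Fix $s>1$ and put $q:=s/(s-1)$. We solve the convex problem

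$$
\boxed{\ \text{minimize }\ J(w;\hat M)\quad\text{subject to }\ w\ge0,\ \ \|w\|_q\le1\ }\tag{2}
$$

and normalize its solution $\hat w$ to $\hat p:=\hat w/(\mathbf 1^\top\hat w)$.

### A. Dual description

For nonzero $\Lambda\in\mathbb R^{n\times k}$, define

$$
g_i:=\operatorname{tr}(\Lambda^\top W_i\Lambda),\qquad \Phi(\Lambda):=\tfrac12\|g\|_s,\qquad w_i:=\left(g_i/\|g\|_s\right)^{s-1},
$$

and set $\Phi(0):=0$. Then

$$
\|w\|_q=1,\qquad w^\top g=\|g\|_s,\qquad \nabla\Phi(\Lambda)=W(w)\Lambda .\tag{3}
$$

The function $\sqrt{2\Phi}$ is the $\ell_{2s}$ norm of the numbers $\|W_i^{1/2}\Lambda\|_{\rm F}$. Since $\sum_iW_i\succ O$, it is a smooth and strictly convex norm of $\Lambda$. Consequently, the convex conjugate $\Phi^*$ is $C^1$, and $\nabla\Phi^*=(\nabla\Phi)^{-1}$ is a homeomorphism that is homogeneous of degree one. Let

$$
U:=\{\Lambda: g_i>0\text{ for all }i\},\qquad V:=\nabla\Phi(U).
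$$

**Lemma 1.** *The set $V$ is open and its complement has measure zero. For $Z\in V$ and $\Lambda=\nabla\Phi^*(Z)$, the positive vector $w$ defined above is the unique solution of (2), and*

$$
\langle Z,\Lambda\rangle=kJ(w;\hat M).
$$

*Proof.* The complement of $U$ is a finite union of proper subspaces. Each $g_i^s=\|W_i^{1/2}\Lambda\|_{\rm F}^{2s}$ is $C^2$, so $\nabla\Phi$ is $C^1$ away from the origin and maps null sets to null sets. Since it is a homeomorphism, the first claim follows.

By (3), $Z=W(w)\Lambda$, so $kJ(w;\hat M)=\langle Z,\Lambda\rangle=\|g\|_s$. For any feasible $w'$, formula (1) and Hölder's inequality give

$$
kJ(w';\hat M)\ge2\langle Z,\Lambda\rangle-w'^\top g\ge\|g\|_s .
$$

Equality in the last step forces $w'=w$. ∎

### B. Curvature of the conjugate

The next lemma relates the curvature of $\Phi^*$ to the energy of an arbitrary displacement $y$, which need not occur among the samples.

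**Lemma 2.** *The function $\Phi^*$ is $C^2$ on $V$. For $Z\in V$, the solution $w$ of (2), and every $y\in\mathbb R^n$,*

$$
\sum_{j=1}^k{\rm D}^2\Phi^*(Z)[ye_j^\top,ye_j^\top]\ \ge\ \frac{k^2}{k+2s-2}\;y^\top W(w)^{-1}y .\tag{4}
$$

*Proof.* Let $H$ be the Hessian of $\Phi$ at $\Lambda=\nabla\Phi^*(Z)$. For $X\in\mathbb R^{n\times k}$, put $c_i:=\operatorname{tr}(X^\top W_i\Lambda)$. Direct differentiation gives

$$
\langle X,HX\rangle=\operatorname{tr}(X^\top W(w)X)+2(s-1)\left[\sum_i\frac{w_ic_i^2}{g_i}-\frac{(w^\top c)^2}{\|g\|_s}\right].
$$

The bracket is nonnegative by (3) and the Cauchy–Schwarz inequality. Thus $H\succ O$, and the inverse function theorem shows that $\Phi^*$ has Hessian $H^{-1}$ at $Z$.

Let $\lambda_j$ be the columns of $\Lambda$. For $a\in\mathbb R^n$,

$$
\sum_j(a^\top W_i\lambda_j)^2\le(a^\top W_ia)\sum_j\lambda_j^\top W_i\lambda_j=g_i\,a^\top W_ia .
$$

Take $X=ae_j^\top$, drop the negative term in the bracket, and sum over $j$. This yields

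$$
\sum_j\langle ae_j^\top,H(ae_j^\top)\rangle\le(k+2s-2)\,a^\top W(w)a .
$$

Now apply $\langle X',H^{-1}X'\rangle\ge2\langle X',X\rangle-\langle X,HX\rangle$ with $X'=ye_j^\top$. The left side of (4) is therefore at least

$$
2k\,a^\top y-(k+2s-2)\,a^\top W(w)a .
$$

Maximizing over $a$ proves (4). ∎

### C. Energy guarantee

**Theorem 1.** *Let $A$ and $T>0$ be arbitrary, let $k\ge1$ and $s>1$, and let the samples be independent $\mathcal N(0,M)$ vectors with $M\succ O$. Then (2) almost surely has a unique solution, and its normalization satisfies*

$$
\mathbb E[J(\hat p;M)]\le n^{1/s}\left(1+\frac{2(s-1)}k\right)J^*(M).
$$

*Proof.* Since $Z$ has a density, $Z\in V$ almost surely, and Lemma 1 gives uniqueness. Write $Z=M^{1/2}G$ with $G$ standard Gaussian, and put $\Psi(G):=\Phi^*(M^{1/2}G)$.

Fix all entries of $G$ except $G_{aj}=t$. By convexity, $f(t):=\partial\Psi/\partial G_{aj}$ is nondecreasing. It is also continuous and grows at most linearly. With $\varphi$ the standard normal density,

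$$
\int tf(t)\varphi(t)\,{\rm d}t=\int\varphi\,{\rm d}f\ge\int f'(t)\varphi(t)\,{\rm d}t .
$$

Integrate over the remaining entries and sum over $(a,j)$. Since $\Psi$ is $C^2$ on an open set of full measure, we obtain

$$
\mathbb E\langle G,\nabla\Psi(G)\rangle\ge\mathbb E\sum_{a,j}\frac{\partial^2\Psi}{\partial G_{aj}^2}.
$$

The left side is $k\,\mathbb E[J(\hat w;\hat M)]$ by Lemma 1. On the right side, use (4) with $y=M^{1/2}e_a$ and sum over $a$. It follows that

$$
\mathbb E[J(\hat w;M)]\le\frac{k+2s-2}{k}\;\mathbb E[J(\hat w;\hat M)].\tag{5}
$$

A W-AECS $p^*$ for $M$ is feasible for (2). Hence

$$
\mathbb E[J(\hat w;\hat M)]\le\mathbb E[J(p^*;\hat M)]=J^*(M).
$$

Finally, $J(\hat p;M)=(\mathbf 1^\top\hat w)J(\hat w;M)$, and $\mathbf 1^\top\hat w\le n^{1/s}$ by Hölder's inequality. ∎

**Corollary 1.** *In Theorem 1, let $n\ge3$ and $s=\max\{\log n,\sqrt{(k\log n)/2}\}$. Then*

$$
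\mathbb E[J(\hat p;M)]\le\rho_kJ^*(M),\qquad\rho_k:=1+7(\kappa+\kappa^2).
$$

*Proof.* If $k\le2\log n$, the factor is at most $e(1+2\kappa^2)$. This is at most $\rho_k$ because $\kappa\ge1/\sqrt2$. Otherwise $y:=\sqrt2\kappa<1$, and the factor is at most $e^y(1+y)\le1+(2e-1)y\le1+7\kappa$. ∎

### D. Unknown mean

The experiment in [1] has a Gaussian initial state and a fixed target, so its displacement has nonzero mean. Two applications of (2) handle this case.

**Corollary 2.** *Let $n\ge3$ and $k\ge2$, and let the samples be independent $\mathcal N(\mu,\Sigma)$ vectors with unknown $\mu$ and $\Sigma\succ O$. For $M=\Sigma+\mu\mu^\top$, there is a randomized rule with*

$$
\mathbb E[J(\hat p;M)]\le\left(\sqrt{1+1/k}+\sqrt{1/k}\right)^2\rho_{k-1}\,J^*(M).
$$

*Proof.* Orthonormal contrasts of the samples give independent vectors $\xi_1,\dots,\xi_{k-1}\sim\mathcal N(0,\Sigma)$ that are independent of the sample mean $\bar z$. Draw independent standard normal numbers $\gamma_j$. Apply Corollary 1 to $(\xi_j+\gamma_j\bar z)_j$ to obtain $p'$, and to $(\xi_j)_j$ to obtain $p''$.

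Given $\bar z$, the first sample has law $\mathcal N(0,M')$ with $M':=\Sigma+\bar z\bar z^\top$. Since $\mathbb E[M']\preceq(1+1/k)M$, property (P2) gives

$$
\mathbb E[J(p';M')]\le\rho_{k-1}(1+1/k)J^*(M).
$$

Since $p''$ is independent of $\bar z$,

$$
\mathbb E[\mathcal E(\mu-\bar z;p'')]=\tfrac1k\mathbb E[J(p'';\Sigma)]\le\tfrac1k\rho_{k-1}J^*(M).
$$

Write a new displacement as $\mu+\xi=(\bar z+\xi)+(\mu-\bar z)$, where $\xi\sim\mathcal N(0,\Sigma)$. The claim follows from (P1) with $\hat p:=(1-t)p'+tp''$ and $t:=1/(1+\sqrt{k+1})$. ∎

## IV. Lower Bounds

Replacing $(A,1)$ by $(A/T,T)$ multiplies every Gramian by $T$ and changes no energy ratio. We therefore take $T=1$ in the proofs.

### A. Leader–follower networks

Both constructions divide the nodes into leaders and followers, with

$$
A=\begin{pmatrix}O&O\\K&-I\end{pmatrix}.\tag{6}
$$

Column $K_i$ contains the weights of the edges leaving leader $i$. An isolated node is a leader with $K_i=0$. Put

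$$
\beta:=\frac{1-e^{-2}}2,\qquad\alpha:=\beta-(1-e^{-1})^2 .
$$

Then $\beta\approx0.432$ and $\alpha\approx0.0328$, so $\beta<16\alpha$.

**Lemma 3.** *If $z$ vanishes on the leaders and equals $\xi$ on the followers, then*

$$
\mathcal E(z;p)=\sup_h\{2h^\top\xi-h^\top S(p)h\},\qquad
S(p):=\alpha\sum_{i\ \rm leader}p_iK_iK_i^\top+\beta\sum_{f\ \rm follower}p_fe_fe_f^\top .
$$

*Proof.* Let $h$ be the follower part of $\lambda$ in (1). The follower part of $e^{A^\top t}\lambda$ is $e^{-t}h$, and its component at leader $i$ is $\lambda_i+(1-e^{-t})K_i^\top h$. Thus $\lambda^\top W_f\lambda=\beta h_f^2$, and the minimum of $\lambda^\top W_i\lambda$ over $\lambda_i$ is $\alpha(K_i^\top h)^2$. The term $\lambda^\top z=h^\top\xi$ does not involve $\lambda_i$. ∎

### B. A lower bound for every rule

We use a random task of rank $80k$. Most of it remains unseen after $k$ samples, although some allocation serves all of it cheaply.

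Let $n$ be large and $1\le k\le n^{1/10}$. Choose a power of two $d\in(n^{1/5}/2,\,n^{1/5}]$, and set

$$
r:=80k,\qquad\theta:=\max\left\{\frac{\kappa}{\sqrt{200}},\frac{\kappa^2}{400}\right\},\qquad b:=\frac{\theta r}d,
$$

$$
N_0:=\lceil n^{3/4}\rceil,\qquad N:=N_0+d,\qquad\zeta:=n^{-3/40}.
$$

Uniformly in $k$,

$$
br=o(1),\qquad b=o(\theta),\qquad\zeta=o(\min\{1,\theta\}).\tag{7}
$$

Indeed, $\theta r^2=O(n^{3/20}\log n)$, $r/d=O(n^{-1/10})$, and $\kappa\ge n^{-1/20}$. The definition of $\theta$ also gives

$$
\min\{\theta^2r/2,\ \theta r\}\le\tfrac15\log n .\tag{8}
$$

Let $Y\in\mathbb R^{d\times r}$ have independent rows $y_a$, each uniform on the unit sphere of $\mathbb R^r$. A uniform unit vector $u\in\mathbb R^r$ has moments bounded by those of $\mathcal N(0,I/r)$ in every direction, so

$$
\mathbb E[e^{\langle u,h\rangle}]\le e^{|h|^2/(2r)}.\tag{9}
$$

For sign vectors $v_1,\dots,v_N\in\{\pm1\}^d$, let $\mathcal C$ be the convex hull of the matrices $v_iv_i^\top$. Every $C\in\mathcal C$ has unit diagonal.

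The first lemma bounds the cost when $Y$ is known. Its product distribution is of the kind used for randomized rounding in [15].

**Lemma 4.** *There are sign vectors $v_1,\dots,v_N$, not depending on $Y$, such that $I\in\mathcal C$ and*

$$
\mathbb E\Big[\inf_{C\in\mathcal C,\ C\succ O}\operatorname{tr}(C^{-1}YY^\top)\Big]\le\frac{(1+\zeta)\,d}{1+\theta-b}.
$$

*Proof.* Take the last $d$ vectors to be the rows of a Hadamard matrix, so that $I\in\mathcal C$. For $u$ uniform on the unit sphere, define

$$
f_Y(v):=\mathbb E_u\prod_{a=1}^d\left(1+\sqrt{br}\,v_a\langle y_a,u\rangle\right).
$$

This function is nonnegative because $br\le1$. For uniform $v\in\{\pm1\}^d$,

$$
\mathbb E_v[f_Y(v)]=1,\qquad\mathbb E_v[f_Y(v)vv^\top]=bYY^\top+(1-b)I=:C_Y\succ O .
$$

Let $u'$ be an independent copy of $u$. Averaging first over $v$ and then over $Y$ gives

$$
\mathbb E[f_Y(v)^2]=\mathbb E[(1+b\langle u,u'\rangle)^d]\le\mathbb E[e^{\theta r\langle u,u'\rangle}]\le n^{1/5}.
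$$

The last step uses (9), the bound $\langle u,u'\rangle\le1$, and (8).

Draw $v_1,\dots,v_{N_0}$ independently and uniformly, and put

$$
\hat C_Y:=\frac1{N_0}\sum_{i\le N_0}f_Y(v_i)v_iv_i^\top,\quad m_Y:=\frac1{N_0}\sum_{i\le N_0}f_Y(v_i),\quad\chi_Y:=\|\hat C_Y-C_Y\|_{\rm F}.
$$

Then $\mathbb E[m_Y]=1$ and $\mathbb E[\chi_Y^2]\le d^2n^{1/5}/N_0\le\zeta^2$. We can therefore fix the vectors so that $\mathbb E_Y[m_Y+\chi_Y]\le1+\zeta$.

We have $\hat C_Y+\chi_YI\succeq C_Y$, and $(\hat C_Y+\chi_YI)/(m_Y+\chi_Y)$ belongs to $\mathcal C$. Hence the infimum is at most $(m_Y+\chi_Y)\operatorname{tr}(C_Y^{-1}YY^\top)$.

The eigenvalues $\sigma_1,\dots,\sigma_r$ of $Y^\top Y$ sum to $d$. By concavity,

$$
\operatorname{tr}(C_Y^{-1}YY^\top)=\sum_{j=1}^r\frac{\sigma_j}{b\sigma_j+1-b}\le\frac d{1+\theta-b}.
$$

Taking the expectation over $Y$ completes the proof. ∎

The second lemma bounds the cost when only samples are known.

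**Lemma 5.** *Let $\gamma_1,\dots,\gamma_k$ be independent $\mathcal N(0,I_r)$ vectors, independent of $Y$. Suppose that a positive definite $C\in\mathcal C$ is chosen from $Y\gamma_1,\dots,Y\gamma_k$ and independent randomness. Then*

$$
\mathbb E[\operatorname{tr}(C^{-1}YY^\top)]\ge(1-\epsilon)d,\qquad\epsilon:=\min\{1/80,\ \theta/2\}.
$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the $\gamma_j$, which has dimension $k$ almost surely. Condition on the $\gamma_j$, on $YP$, and on the additional randomness. This determines $C$.

The rows of $Y(I-P)$ remain independent and symmetric, and their lengths are determined. Thus the conditional mean of $YY^\top$ is $YPY^\top+D$, where $D:=\operatorname{diag}(1-|Py_a|^2)$. Since $(C^{-1})_{aa}\ge1/C_{aa}=1$,

$$
\mathbb E[\operatorname{tr}(C^{-1}D)]\ge\mathbb E[\operatorname{tr}D]=d(1-k/r).\tag{10}
$$

For the observed part, every $t>0$ satisfies

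$$
\operatorname{tr}(C^{-1}YPY^\top)\ge2t\|YP\|_{\rm F}^2-t^2\max_i|PY^\top v_i|^2,\tag{11}
$$

and $\mathbb E\|YP\|_{\rm F}^2=dk/r$.

To bound the maximum, fix $P$ and put $X_i:=\sqrt{r/d}\,PY^\top v_i$. By (9), $\mathbb E[e^{\langle h,X_i\rangle}]\le e^{|h|^2/2}$ for $h$ in the range of $P$. Averaging over a Gaussian $h$ gives, for $0<\tau<1/2$,

$$
\mathbb E[e^{\tau|X_i|^2}]\le(1-2\tau)^{-k/2}\le e^{k\tau/(1-2\tau)}.
$$

Since $N\le n$, Jensen's inequality yields

$$
\mathbb E\max_i|X_i|^2\le\inf_{0<\tau<1/2}\left(\frac{\log n}\tau+\frac k{1-2\tau}\right)=k(1+\sqrt2\kappa)^2 .
$$

With $t=(1+\sqrt2\kappa)^{-2}$, the expectation of (11) is therefore at least $tdk/r$. Adding (10) gives the lower bound $d(1-(1-t)/80)$. Finally, $1-t\le\min\{1,2\sqrt2\kappa\}$ and $2\sqrt2\kappa/80\le\theta/2$. ∎

We now realize this construction as a network.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$, $1\le k\le n^{1/10}$, and $T>0$, there is a directed graph on $n$ nodes, with equal edge weights and Laplacian $L$, such that for $A=-L$ every rule satisfies*

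$$
\sup_{M\succ O}\frac{\mathbb E[J(\hat p;M)]}{J^*(M)}\ge1+\frac{\kappa+\kappa^2}{2400}.
$$

*Proof.* Use the vectors of Lemma 4. Introduce leaders $(i,\pm)$ for $i\le N$, and followers $(a,\sigma,c)$ for $a\le d$, $\sigma=\pm1$, and $c\le4N$. These are $2N+8dN=O(n^{19/20})$ nodes. The remaining nodes are isolated.

Draw an edge of weight $1/N$ from $(i,\pm)$ to $(a,\sigma,c)$ when $\pm(v_i)_a=\sigma$. Every follower has exactly $N$ incoming edges, so $A=-L$ has the form (6). Define $F$ by $(F\xi)_{(a,\sigma,c)}:=\sigma\xi_a$ for $\xi\in\mathbb R^d$. Then

$$
K_{(i,\pm)}=\frac{\mathbf 1\pm Fv_i}{2N},\qquad F^\top F=8NI,\qquad F^\top\mathbf 1=0 .
$$

We identify $F\xi$ with its extension by zero to all nodes, and put $\Gamma:=4N^2/\alpha$.

For $p\in\Delta_n$, let

$$
C(p):=\sum_i\left(p_{(i,+)}+p_{(i,-)}\right)v_iv_i^\top+p_{\rm rest}I\in\mathcal C,
$$

where $p_{\rm rest}$ is the total weight on followers and isolated nodes. Since $F^\top K_{(i,\pm)}=\pm4v_i$ and $\beta<16\alpha$, we have $F^\top S(p)F\preceq16\alpha C(p)$. Restrict $h$ in Lemma 3 to the range of $F$. If $W(p)\succ O$, this shows that $C(p)\succ O$ and

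$$
\mathcal E(F\xi;p)\ge\Gamma\,\xi^\top C(p)^{-1}\xi .\tag{12}
$$

Conversely, given a positive definite $C\in\mathcal C$, divide its $i$th convex coefficient equally between $(i,+)$ and $(i,-)$. The resulting allocation has $S(p)=(\mathbf 1\mathbf 1^\top+FCF^\top)/\Gamma$, and so

$$
\mathcal E(F\xi;p)\le\Gamma\,\xi^\top C^{-1}\xi .\tag{13}
$$

Let $R$ be the supremum in the theorem, and assume $R<\infty$. Put $M_Y:=FYY^\top F^\top$, and run the rule on the task $M_Y+\delta I\succ O$. Its samples can be generated as $FY\gamma_j$ plus independent noise, and $W(\hat p)\succ O$ almost surely. By (12), Lemma 5, and (P2),

$$
\Gamma(1-\epsilon)d\le\mathbb E[J(\hat p;M_Y+\delta I)]\le R\,\mathbb E[J^*(M_Y+\delta I)].
$$

Let $\delta\downarrow0$, using (P3) and dominated convergence. Then (13), Lemma 4, and (7) give

$$
R\ge\frac{(1+\theta-b)(1-\epsilon)}{1+\zeta}\ge1+\theta\left(\frac{79}{80}-\frac12-o(1)\right)\ge1+\frac\theta3 .
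$$

Since $\theta\ge(\kappa+\kappa^2)/800$, the theorem follows. ∎

**Corollary 3.** *Let $n$ be large and $n^{-1/25}\le\varepsilon\le1$. The least $k$ for which some rule achieves the factor $1+\varepsilon$ for all $A$, $T$, and $M\succ O$ is $\Theta(\varepsilon^{-2}\log n)$.*

*Proof.* Corollary 1 gives sufficiency. If $k\le n^{1/10}$, Theorem 2 forces $\kappa\le2400\varepsilon$. Otherwise $k>n^{1/10}\ge\varepsilon^{-2}\log n$. ∎

### C. Failure of the plug-in score

The plug-in score corresponds to $s=\infty$, for which (5) gives no information. The next example shows that it can indeed overfit. A slight advantage in gain leads it to reproduce one coordinate of the samples from the other coordinates, which is useless on a new transition.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$, $2\le k\le\sqrt n$, and $T>0$, there are a matrix $A$ with nonnegative off-diagonal entries and a task $M\succ O$ such that, with probability at least $3/4$, every plug-in score $\tilde p$ satisfies*

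$$
J(\tilde p;M)\ge B\,J^*(M),\qquad B:=\frac{n}{250\,k^2(1+\kappa)}.
$$

*Proof.* Put $r:=\lfloor(n-1)/2\rfloor$. In (6), take followers $0,\dots,r$, leaders $1',\dots,r'$, and at most one isolated node. For a small $\eta>0$, let

$$
K_{l'}:=\frac{\sqrt{\beta/\alpha}}{1-\eta}\,(e_0+e_l).
$$

We first use the singular task $M_0$ that vanishes on the leaders and equals $\operatorname{diag}(\sigma^2,1,\dots,1)$ on the followers, where $\sigma:=r/(10\sqrt k)$. Allocating to the followers in proportion to their standard deviations gives, for every $\eta$,

$$
J^*(M_0)\le(r+\sigma)^2/\beta\le1.21\,r^2/\beta .\tag{14}
$$

*Step 1: a likely event.* Let $a_0,\dots,a_r\in\mathbb R^k$ be the follower rows of $Z$, and put $\omega_l:=|a_l|/\sum_{j=1}^r|a_j|$ for $l\ge1$. With probability at least $0.9$, the following hold.

- (a) $a_0=\sum_{l\ge1}t_la_l$ for some $t\in[0,1]^r$.
- (b) $\max_l\omega_l\le4(1+\kappa)/r$.
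- (c) No $\pi\in\mathbb R^k$ satisfies $\langle\pi,a_l\rangle=|a_l|$ for $k+1$ indices $l\ge1$.

For (a), the set of these sums has support function $\sum_l\max\{\langle u,a_l\rangle,0\}$, whose mean is $r/\sqrt{2\pi}$ for $|u|=1$. Symmetrization and the contraction inequality [16] bound the expected maximal deviation from this mean by $4\sqrt{rk}=o(r)$. Thus the set contains the ball of radius $r/3$ about the origin with probability $1-o(1)$. Markov's inequality gives $|a_0|\le r/3$ with probability at least $0.91$.

For (b), Gaussian concentration gives $\max_{l\ge1}|a_l|\le\sqrt k(1+2\kappa)$ and $\sum_{l\ge1}|a_l|\ge r\sqrt k/2$ with probability $1-o(1)$.

Property (c) holds almost surely. Any $k$ rows determine $\pi$, and $\{a:\langle\pi,a\rangle=|a|\}$ is a null set when $k\ge2$.

*Step 2: the plug-in scores.* By Lemma 3 and the least-norm formula, $\beta J(p;ZZ^\top)$ is the minimum of

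$$
\sum_{l=0}^r\frac{|u_l|^2}{p_l}+(1-\eta)^2\sum_{l=1}^r\frac{|u_l'|^2}{p_{l'}}
$$

subject to $u_l+u_l'=a_l$ for $l\ge1$ and $u_0+\sum_lu_l'=a_0$. Here $0/0:=0$. By the Cauchy–Schwarz inequality, every plug-in score is proportional to the vector with entries $|u_l|$ and $(1-\eta)|u_l'|$, where $(u,u')$ minimizes

$$
\Theta_\eta:=\sum_{l\ge0}|u_l|+(1-\eta)\sum_{l\ge1}|u_l'|
$$

under the same constraints.

Fix a sample satisfying (a)–(c). Take any sequence $\eta\downarrow0$ and any corresponding minimizers. They are bounded, so we may pass to a convergent subsequence. Since $\Theta_\eta=\Theta_0-\eta\sum_l|u_l'|$, the limit minimizes $\Theta_0$, and it maximizes $\sum_l|u'_l|$ among the minimizers of $\Theta_0$.

By (a) and the triangle inequality, the minimizers of $\Theta_0$ are exactly the feasible points with $u_0=0$ and $u_l'=t_la_l$, where $t\in[0,1]^r$. Hence the limiting $t$ solves the linear program

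$$
\text{maximize }\sum_lt_l|a_l|\quad\text{subject to }\sum_lt_la_l=a_0,\quad t\in[0,1]^r .
$$

By complementary slackness, some $\pi$ satisfies $\langle\pi,a_l\rangle=|a_l|$ whenever $0<t_l<1$. By (c), there are at most $k$ such indices. The plug-in scores converge to the allocation $\bar p$ with

$$
\bar p_0=0,\qquad\bar p_l=(1-t_l)\omega_l,\qquad\bar p_{l'}=t_l\omega_l .
$$

*Step 3: their true energy.* Put $h:=e_0-\sum_lt_le_l$. Along the subsequence, (b) gives

$$
h^\top S(\tilde p)h\ \longrightarrow\ \beta\sum_l\omega_lt_l(1-t_l)\le\frac{\beta k(1+\kappa)}r .
$$

By (P2) and Lemma 3,

$$
J(\tilde p;M_0)\ge\mathcal E(\sigma e_0;\tilde p)\ge\frac{\sigma^2}{h^\top S(\tilde p)h}.
$$

Together with (14), this shows that

$$
\liminf\frac{J(\tilde p;M_0)}{J^*(M_0)}\ge\frac r{121\,k^2(1+\kappa)}>B .
$$

The sequence and the minimizers were arbitrary. Thus, for each sample satisfying (a)–(c), all plug-in scores have ratio greater than $B$ once $\eta$ is small enough. Fix $\eta$ so that this happens with probability at least $0.8$.

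*Step 4: a positive definite task.* Let $M_\delta:=M_0+\delta I$, with samples $Z_\delta:=Z+\sqrt\delta\,G$ for an independent standard Gaussian matrix $G$. Fix $G$ and a sample $Z$ in the event of Step 3.

Suppose that, along some sequence $\delta\downarrow0$, plug-in scores $p_\delta$ for $Z_\delta$ satisfy $J(p_\delta;M_\delta)\le BJ^*(M_\delta)$. By (P1) and (P3), any limit point $p$ is a plug-in score for $Z$. By (P1)–(P3), it also satisfies $J(p;M_0)\le BJ^*(M_0)$. This contradicts Step 3.

Hence, on this event, the asserted inequality holds for all sufficiently small $\delta$. A small fixed $\delta$ gives probability at least $3/4$, and we take $M=M_\delta$. ∎

In particular, the plug-in score needs $k=\Omega(\sqrt n)$ samples to guarantee a fixed factor. When $k$ is of order $\log n$, it can lose a factor of order $n/\log^2n$, whereas (2) loses only a constant.

**Remark 2.** The tasks in Theorems 2 and 3 have the form considered in [1, Example 1]. They arise from the fixed target $x_T=0$ and the initial state $x_0\sim\mathcal N(0,e^{-AT}Me^{-A^\top T})$.

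## V. Conclusions

### A. Summary

For known dynamics and nondegenerate zero-mean Gaussian displacements, we determined the worst-case price of replacing the weighting matrix of W-AECS by $k$ samples. For large $n$ and $k\le n^{1/10}$, the optimal relative excess energy has order $\sqrt{(\log n)/k}+(\log n)/k$. The lower bound already holds for directed Laplacian dynamics. An $\ell_q$ relaxation of the scoring problem attains this rate, while direct substitution of the sample second moment can require exponentially more samples.

### B. Extension

The proof of Theorem 1 uses only that the $W_i$ are nonzero positive semidefinite matrices with positive definite sum. It therefore applies to time-varying networks. It also applies to approximate A-optimal design over $n$ candidate experiments whose information matrices have these properties. There it bounds the true cost of a design computed by (2) from $k$ Gaussian trace probes, whatever the dimension of the parameter.

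### C. Future Works

- The network in Theorem 2 is directed. We do not know whether undirected Laplacian networks need fewer samples.
- The worst-case sample complexity of a constant factor for the plug-in score lies between orders $\sqrt n$ and $n$. Its exact order is open.
- Remark 1 excludes arbitrary laws, but a logarithmic bound may hold for sub-Gaussian or log-concave displacements.

## References

[1] K. Sato, "Task-dependent weighted average energy controllability score for network intervention," arXiv:2603.25114, 2026.

[2] K. Sato and S. Terasaki, "Controllability scores for selecting control nodes of large-scale network systems," arXiv:2205.03032, 2022.

[3] K. Sato and R. Kawamura, "Uniqueness analysis of controllability scores and their application to brain networks," arXiv:2408.03023, 2024.

[4] R. Yamada and K. Sato, "Robustness of controllability scores for stable linear network systems," arXiv:2611.13645, 2026.

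[5] K. Sato, "Relationship between controllability scoring and optimal experimental design," arXiv:2602.11921, 2026.

[6] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[7] A. Alexanderian, N. Petra, G. Stadler, and O. Ghattas, "A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized $\ell_0$-sparsification," *SIAM J. Sci. Comput.*, 2014.

[8] A. M.-C. So, Y. Ye, and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, 2008.

[9] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien, "$\ell_p$-norm multiple kernel learning," *J. Mach. Learn. Res.*, 2011.

[10] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, 2012.

[11] A. Maurer and M. Pontil, "Structured sparsity and generalization," *J. Mach. Learn. Res.*, 2012.

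[12] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

[13] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[14] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," *Inf. Inference*, 2023.

[15] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," in *Proc. FOCS*, 2004.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
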